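# The Complexity of Multi-Level Robust Lot Sizing and of the Convex Ordered Median Problem on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the uncertainty range model of robust lot sizing, the worst-case demand deviates at no more than three levels. We allow any number $L$ of levels, and also study the corresponding location model, the convex ordered median problem on a line. Enumerating thresholds solves both problems in $n^{2L+O(1)}$ operations, where $n$ is the number of periods or clients. We prove three lower bounds.

First, the location problem is strongly NP-hard for unit-weight clients and Gini rank weights, whether facilities are placed at clients or anywhere on the line. Second, under the Strong Exponential Time Hypothesis, neither problem can be solved in time $n^{2L-\delta}$ for any fixed $L$ and $\delta>0$. This bound uses deviations that may exceed the nominal demand and, on the line, weighted clients and candidate sites with opening costs. Third, let the rank weights come from a fixed, efficiently computable concave distortion function. Under the Exponential Time Hypothesis, lot sizing and the weighted location problem with candidate sites are polynomially solvable exactly when this function is piecewise linear.

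*Keywords:* lot sizing, robust optimization, uncertainty budget, ordered median, computational complexity

## 1. Introduction

Budgeted uncertainty owes much of its popularity to a theorem of Bertsimas and Sim [3]: a 0–1 problem with uncertain costs can be solved by solving one nominal problem for each value of a single threshold. A budget has only one level of protection, since in the worst case a parameter essentially deviates either fully or not at all. Li and Romero Morales [12] add a second level in lot sizing, by requiring that a minimum number of periods deviate by a minimum amount. Further levels lead to the uncertainty sets that Bertsimas and Brown [2] associate with distortion risk measures. This paper determines the computational price of these levels.

The nominal model is uncapacitated lot sizing over $n$ periods [17]. Given nonnegative demands $d_i$, setup costs $f_i$, unit costs $p_i$ and holding costs $h_i$, it reads

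$$\min \sum_{i=1}^n (f_iy_i+p_ix_i+h_iI_i)\quad\text{s.t.}\quad I_{i-1}+x_i=I_i+d_i,\quad x_i(1-y_i)=0,\quad y_i\in\{0,1\},\quad x_i,I_i\ge0, \tag{1}$$

with $I_0=0$. As in [12], setups are fixed before the demand is known, and production is chosen afterwards.

The resulting worst-case cost is a weighted sum of sorted numbers, with larger weights on larger numbers. In location theory this is the convex ordered median objective, which covers the median, center and centrum problems. Tamir [16] solved the one-level case on paths and trees in polynomial time. Kalcsics, Nickel and Puerto [10] treated two distinct weights, and Puerto, Rodríguez-Chía and Tamir [15] developed the threshold method for convex ordered objectives. For general weights, the literature offers approximation algorithms [1, 4, 6].

The closest hardness result that we know is that of Lesca, Minoux and Perny [11] for the assignment problem with an ordered objective. We know of none for the line, where the median, center and centrum problems are all easy.

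Our results are as follows.

- The convex ordered median problem is strongly NP-hard on a line with unit-weight clients, in both its discrete and its continuous version (Theorem 5.1).
- Under the Strong Exponential Time Hypothesis (SETH), the worst-case exponent with $L$ levels is $2L$ up to an additive constant, for lot sizing and for the line with client weights and opening costs (Proposition 4.1 and Theorem 5.2). Each further level therefore costs a factor $n^2$.
- Hardness does not depend on a special choice of weights. Under the Exponential Time Hypothesis (ETH), every efficiently computable distortion that is not piecewise linear is intractable, for lot sizing and for the line with client weights and candidate sites (Theorem 5.3 and Corollary 5.4).

Section 2 formulates the two problems, and Section 3 derives the properties used in the reductions. Section 4 recalls the threshold algorithm and explains why the recursion of [12] cannot replace it. Section 5 proves the lower bounds, and Section 6 concludes.

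## 2. Formulations

We use the following notation.

- $v_{(1)}\ge\dots\ge v_{(n)}$ are the sorted entries of a vector $\mathbf v$, and $T_\ell(\mathbf v)=v_{(1)}+\dots+v_{(\ell)}$.
- A *profile* is a rational vector $\lambda_1\ge\dots\ge\lambda_n\ge0$. We put $\lambda_{n+1}=0$. Except in Section 5.1, we scale so that $\lambda_1\le1$.
- A *drop* is a rank $\ell$ with $\mu_\ell=\lambda_\ell-\lambda_{\ell+1}>0$. The number $L$ of drops is the number of *levels*, that is, of distinct positive weights.

The ordered objective is

$$F_\lambda(\mathbf v)=\sum_i\lambda_iv_{(i)}=\sum_\ell\mu_\ell T_\ell(\mathbf v).$$

It is monotone and subadditive. We often use the standard identity

$$T_\ell(\mathbf v)=\min_t\Big\{\ell t+\sum_i(v_i-t)^+\Big\}, \tag{2}$$

in which the minimum is attained at $t=v_{(\ell)}$.

**Lot sizing.** The demand is $d_i=\tilde d_i+w_i\hat d_i$, where $\tilde d_i,\hat d_i\ge0$ and $\mathbf w$ ranges over

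$$U(\lambda)=\{\mathbf w\ge\mathbf 0:\ T_\ell(\mathbf w)\le\lambda_1+\dots+\lambda_\ell\ \text{ for all }\ell\}.$$

A *plan* $\mathbf y$ must have a setup no later than the first period with $\tilde d_i+\hat d_i>0$. Let $\alpha_{si}=p_s+h_s+\dots+h_{i-1}$, and let $\alpha_i(\mathbf y)$ be the least $\alpha_{si}$ over the open setups $s\le i$. As there are no capacities, the worst-case cost of the plan is

$$g(\mathbf y)+F_\lambda(\mathbf v(\mathbf y)),\qquad g(\mathbf y)=\sum_i\big(f_iy_i+\alpha_i(\mathbf y)\tilde d_i\big),\qquad v_i(\mathbf y)=\alpha_i(\mathbf y)\hat d_i.$$

We call $g$ the *nominal cost*, and write RLS for the problem of minimizing the worst-case cost.

**Location on a line.** There are $n$ clients with nonnegative weights and at most $n$ candidate sites with nonnegative opening costs, all on the real line. At most $P$ sites may be opened. The *entry* $v_i$ of client $i$ is its weight times its distance to the nearest open site. Problem OML minimizes the total opening cost plus $F_\lambda(\mathbf v)$.

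The uncertainty range of [12] has parameters $\Gamma$, $\Theta$ and $\beta\in(0,1)$. It requires $\sum_iw_i\le\Gamma$, with at least $\Theta$ deviations in $[\beta,1]$ and the others zero.

**Proposition 2.1.** *If $\beta\Theta\le\Gamma\le\Theta$, the uncertainty range model is RLS with*

$$\lambda_1+\dots+\lambda_\ell=\min\{\ell,\ \Gamma-\beta(\Theta-\ell)^+\}.$$

*This profile has at most three levels.*

*Proof.* The right-hand side bounds $T_\ell(\mathbf w)$ for every feasible $\mathbf w$. Its increments have the form $(1,\dots,1,w^*,\beta,\dots,\beta,0,\dots,0)$, with $\beta\le w^*\le1$ and $\Theta$ positive terms. Every permutation of this vector is feasible. □

## 3. Properties

The first lemma makes the levels act almost independently, each on its own range of values.

Fix $\Omega\ge1$ and $0<\gamma\le1/(100n\Omega)$. For $j=1,\dots,L$ put

$$Z_j=L+1-j,\qquad \varepsilon_j=\gamma^{L+1-j},\qquad \sigma=\gamma^{L+1}.$$

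A number $Z_j+\varepsilon_j\omega$ with $|\omega|\le\Omega$ lies in *band* $j$ and has *offset* $\omega$.

**Lemma 3.1.** *Let $1\le k_j\le n_j$ be integers with $\sum_jn_j\le n$. Let $\lambda$ have a drop of size $\gamma^j$ at rank $n_1+\dots+n_{j-1}+k_j$ for each $j$, and no other drops. Suppose that $\mathbf v$ has $n_j$ entries in band $j$, with offsets $\boldsymbol\omega^j$, and that its other entries are at most $1/2$. Then*

$$\Big|F_\lambda(\mathbf v)-C-\sigma\sum_jT_{k_j}(\boldsymbol\omega^j)\Big|\le\sigma/50,$$

*where $C$ does not depend on $\mathbf v$.*

*Proof.* The bands are disjoint and decreasing, and they lie above $1/2$. Drop $j$ therefore contributes $\gamma^j$ times the sum of all entries in earlier bands and the $k_j$ largest entries in band $j$. Up to a constant, the latter part is $\sigma T_{k_j}(\boldsymbol\omega^j)$.

The sum of band $j$ has total coefficient $\sum_{i>j}\gamma^i\le2\gamma^{j+1}$, and it differs from $n_jZ_j$ by at most $\varepsilon_jn_j\Omega$. The total error is at most $2\gamma\sigma n\Omega\le\sigma/50$. □

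We next show that lot sizing can express independent choices among lists of numbers. A *menu* is a set of *options*. Each option has:

- a list of nonnegative *scalable* numbers $e_1,\dots,e_k$ and a list of nonnegative *fixed* numbers;
- a nonempty set of *multipliers* $\rho\in(1,2]$, with costs $a(\rho)\ge0$;
- a nonempty set of *cuts* $r\in\{0,\dots,k\}$, with costs $b(r)\ge0$.

A *selection* picks from each menu one option, together with one of its multipliers and one of its cuts. The pick costs $a(\rho)+b(r)$. It *emits* $\rho e_1,\dots,\rho e_r,e_{r+1},\dots,e_k$ and the fixed numbers. An option is *plain* if it has only fixed numbers, the multiplier $2$, the cut $0$, and zero costs.

**Lemma 3.2.** *Given menus and $\eta>0$, one can construct in polynomial time lot sizing data and a constant $C$ with the following properties, for every profile.*

1. *Each selection corresponds to a plan whose nominal cost is $C$ plus the cost of the selection. The vector $\mathbf v$ of this plan consists of the emitted numbers and of entries in $[0,\eta]$.*
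2. *One of these plans is optimal.*

*There is one period for each listed number, multiplier and cut, and $O(1)$ more for each option. If all options are plain, then $\hat{\mathbf d}\le\tilde{\mathbf d}$.*

*Proof.* Choose an integer $M$ that is at least $5q+5$ for every menu with $q$ options, and at least $2/\eta$ times every listed number. Let $E$ be the sum of all costs plus twice the sum of all listed numbers. Choose an integer $W$ with $W(\rho-1)>E$ for every multiplier $\rho$.

Each menu becomes a block of consecutive periods. Holding costs are zero, except for a cost of $1$ in the last period of each block. Three kinds of periods, called *sources*, *cut periods* and *exits*, have no demand. All other periods have unit cost $1$ and setup cost $0$. A demand is *certain* if its deviation is zero.

Number the options of the menu $c=1,\dots,q$. The block starts with one source for each option $c$ and each of its multipliers $\rho$. This source has unit cost $\rho M^{-c}$ and setup cost

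$$W(4-\kappa+5c)+a(\rho),\qquad\text{where }\ \kappa=1+\rho\Big(1+2\sum_{i=1}^{c-1}M^{-i}\Big)<4.$$

Sections $c=1,\dots,q$ follow. Section $c$ consists of four parts, in this order.

1. A period with certain demand $WM^c$.
2. A period with $\tilde d=0$ and $\hat d=e_iM^c$ for each scalable number $e_i$. For each cut $r$, a cut period is inserted after the first $r$ of these. It has unit cost $M^{-c}$ and setup cost $b(r)$.
3. A period with $\tilde d=\hat d=eM^c$ for each fixed number $e$. One more period, with certain demand, brings the nominal demand of this part to $WM^c$.
4. An exit with unit cost $0$ and setup cost $5W(q-c)$.

The block ends with a period of certain demand $WM^{q+1}$.

To pick $(c,\rho,r)$, open the source $(c,\rho)$, the cut period $r$ of section $c$, and exit $c$. Serving the nominal demand costs $W\kappa$, so the block has nominal cost $W(4+5q)+a(\rho)+b(r)$. Section $c$ produces exactly the emitted numbers. Earlier sections produce entries at most $\eta$, and later ones produce zeros. This proves the first property. It also shows that these plans cost at most $C+E$, where $C$ is the sum of $W(4+5q)$ over the menus.

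Now consider one block in an arbitrary plan. If no source is open, the first demand alone costs at least $WM\ge W(5q+5)$. Otherwise let $(c,\rho)$ be the open source with the lowest unit cost. There are three possible defects.

- An exit $c'<c$ is open. Then the setups cost at least $5Wc+5W(q-c')\ge W(5q+5)$.
- No exit $c'\le c$ is open. Then the certain demand $WM^{c+1}$ following exit $c$ has unit cost at least $M^{-c}$, and costs at least $W(5q+5)$.
- Exit $c$ is the first open exit, but no cut period of section $c$ is open. Cut periods of earlier sections have higher unit costs than the source. The nominal cost is therefore at least $W(4+5q)+(\rho-1)W$.

A block with no source or with a defect thus has nominal cost greater than $W(4+5q)+E$. In any other block, only the source $(c,\rho)$, the first open cut period of section $c$, and exit $c$ are needed. Closing the remaining setups changes the unit cost of no demand, and leaves a pick.

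Every block therefore costs at least $W(4+5q)$. In an optimal plan every block reduces to a pick, which proves the second property. □

Plain menus can also be expressed on the line, without opening costs.

**Lemma 3.3.** *Take plain menus with at least two options each and nonempty lists, an additional list of nonnegative constants, and $\eta>0$. Let $H$ be the number of options minus the number of menus. One can construct in polynomial time OML data with zero opening costs and the following properties, for every profile with $\lambda_1>0$.*

1. *Each selection corresponds to a solution whose $H$ largest entries equal a fixed number. The other entries are the emitted numbers, the constants, and numbers in $[0,\eta]$.*
2. *One of these solutions is optimal.*

*There is one client for each listed number and each constant, and $H$ more.*

*Proof.* Let $\theta\in(0,1/2)$ be so small that $\theta e\le\eta$ for every listed number $e$. Choose $W$ so that $\theta W$ exceeds the sum of all listed numbers and constants.

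Place the menus far apart. Within a menu of $q$ options, option $c$ sits at the point $2c-1$, with a client of weight $e/(2-\theta)$ for each number $e$ in its list. For $c=1,\dots,q-1$, put a *separator* client of weight $W$ at $2c$, and two sites at $2c\pm(1-\theta)$. For each constant $e$, put a client of weight $e/(1-\theta)$ at the first separator. Let $P=H$, the number of separators.

A separator has distance $1-\theta$ if one of its own sites is open, and at least $1+\theta$ otherwise. The latter case raises the contribution of the separators by at least $2\theta W\lambda_1$. This exceeds what all other clients contribute when each separator has a site. Hence an optimal solution opens exactly one site per separator.

In such a solution every option is at distance $\theta$ or $2-\theta$. Each open site is at distance $\theta$ from only one option, so each menu has an option at distance $2-\theta$. Any option can be made the only one at this distance, by opening all sites of its menu on the side facing away from it. By monotonicity, some solution of this last kind is optimal. □

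## 4. The solution approach

The following algorithm is the known threshold method [3, 15, 16]. We include it to fix the exponent against which the lower bounds are measured.

**Proposition 4.1.** *With $L\ge1$ levels, RLS can be solved in $O(Ln^{2L+2})$ arithmetic operations, and OML in $O(Ln^{2L+3})$.*

*Proof.* Apply (2) to each of the $L$ drops. Each threshold $t_\ell$ may be restricted to the possible values of an entry, of which there are at most $n^2$ when $n\ge2$. Once the thresholds are fixed, an entry $v$ incurs the nondecreasing cost $\sum_\ell\mu_\ell(v-t_\ell)^+$, independently of the other entries.

In RLS each period is then served by its cheapest open setup. Since $\alpha_{si}-\alpha_{s'i}$ does not depend on $i$, the horizon splits into regeneration intervals. The recursion of [17] takes $O(Ln^2)$ operations.

In OML the cost of the clients between each pair of sites can be tabulated in $O(Ln^3)$ operations. A shortest path through at most $P$ sites takes $O(n^3)$ more. □

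Together with Proposition 2.1, this confirms that the uncertainty range model is polynomially solvable. The faster recursion stated in [12] does not compute its optimum, because it lets the earlier setups depend on how the adversary divides the budget.

For example, take

$$\mathbf f=(0,4,0),\qquad \mathbf p=(4,1,1),\qquad \mathbf h=\mathbf 0,\qquad \tilde{\mathbf d}=\hat{\mathbf d}=(1/4,1,2),$$

and let one period deviate fully. The best worst-case cost is $11$ without a setup in period 2, and $10$ with one. The first two periods alone have optimal cost $5$ without a deviation and $7$ with one, attained by different plans. The recursion combines these two values and returns at most $\max\{5+4,\ 7+2\}=9$.

## 5. Complexity analysis

SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. ETH states that 3-SAT cannot be solved in time $O(2^{\delta\nu})$ for some $\delta>0$ [9].

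### 5.1. Unit weights on a line

The *Gini profile* is $\lambda_i=n+1-i$.

**Theorem 5.1.** *Placing $P$ facilities on a line to minimize the Gini ordered sum of the distances of $n$ unit-weight clients is strongly NP-hard. This holds both when facilities must be at client positions and when they may be anywhere.*

*Proof.* We reduce from Clique in regular graphs. This problem is NP-hard, as one sees by complementing the cubic instances of Independent Set [8]. Let the graph be $d$-regular, with $\nu$ vertices and edges $1,\dots,m$. Let $k\le\nu$ be the required clique size. Put

$$s=4m,\qquad B_1=37\nu^2s(s+1),\qquad B_0=9\nu B_1,\qquad n=\nu(B_0+B_1)+s,\qquad P=2\nu-k.$$

Since $n\le2\nu B_0$, we have

$$B_0^2/2>(B_1+s)n,\qquad B_1^2/2>s(s+1)n. \tag{3}$$

Each vertex $a$ has a point $O_a$, and consecutive points are $10(s+1)n^2$ apart. Put $B_0$ clients at $O_a$ and $B_1$ clients at $O_a+1$. For each edge $e$ at $a$, put a *satellite* client at $O_a+1+2r$ for each $r\in\{e,\ 2m+1-e\}$. There are $s$ satellites in all.

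Raising one entry by $\delta$ raises $F_\lambda$ by at most $n\delta$. Lowering $B$ entries by $\delta$ lowers it by at least $\delta B^2/2$, because any $B$ of the weights sum to at least $B^2/2$.

Consider an optimal solution with unrestricted positions. Opening all the points $O_a$ costs at most $(s+1)n^2$, so each $O_a$ has a facility within that distance. We make three observations.

1. Suppose that the facility nearest to $O_a$ is at distance $\delta>0$. Moving it to $O_a$ lowers $B_0$ entries by $\delta$ and raises at most $B_1+s$ entries by at most $\delta$. By (3) this is an improvement, so every $O_a$ is occupied.
2. Suppose that the facility nearest to $O_a+1$ is at distance $\delta\in(0,1)$. Moving it there lowers $B_1$ entries by $\delta$ and raises only satellites, by at most $\delta$ each. This is again an improvement, so every $O_a+1$ is at distance $0$ or $1$.
3. Suppose that fewer than $\nu-k$ points $O_a+1$ are occupied. Then some facility is unused or needed only by satellites. Moving it to an unoccupied point $O_a+1$ gains at least $B_1^2/2$ and loses at most $s(s+1)n$.

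Hence the facilities occupy all the points $O_a$, and all the points $O_a+1$ except those of a set $A$ of $k$ vertices. In particular, the discrete and continuous optima agree.

For such a solution, $kB_1$ entries equal $1$ and the other non-satellite entries are $0$. The two satellites with index $r$ have distance $2r$ or $2r+1$, the larger value occurring when the vertex is in $A$. Their two ranks have weights $\pi_r+1$ and $\pi_r$, where $\pi_r=n-4m+2r-1$.

If their edge has $j$ endpoints in $A$, these two satellites contribute a constant plus $\pi_rj+\min\{j,1\}$. Since $\pi_e+\pi_{2m+1-e}=2n-4m$, the objective is a constant plus

$$(2n-4m)dk+2\big(dk-|E(A)|\big),$$

where $E(A)$ is the set of edges inside $A$. The optimum thus reveals whether some $A$ has $\binom k2$ edges. All coordinates are polynomially bounded integers. □

Moving each client by less than $1/(10n^2)$ changes either optimum by less than $1/2$. The theorem therefore also holds for distinct points, that is, for a path network with unit vertex weights. It excludes a fully polynomial approximation scheme unless P = NP.

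### 5.2. A fixed number of levels

**Theorem 5.2.** *Assume SETH, and fix $L\ge1$ and $\delta>0$. Neither RLS nor OML, restricted to profiles with $L$ levels, can be solved in time $n^{2L-\delta}\,b^{O(1)}$, where $b$ is the largest bit length of an input number.*

*Proof.* Take a $q$-SAT formula with $\nu$ variables and $m\le(2\nu)^q$ clauses, each with exactly $q\ge2$ literals. Following the usual approach to SETH bounds [14], split the variables into $2L$ nearly equal parts $X_1,X_1',\dots,X_L,X_L'$. Put $N=2^{\lceil\nu/(2L)\rceil}$ and $R=N^2$.

Encode the assignments of each part by $0,\dots,N-1$, with repetitions if necessary. An assignment of $X_j\cup X_j'$ is then a number

$$u=xN+x'\in\{0,\dots,R-1\}.$$

A literal *belongs to band $j$* if its variable lies in $X_j\cup X_j'$. The pairs $(x,x')$ that make it true form a nonempty product set $A\times A'$.

The aim is to make threshold $j$ carry the number $u$, which has $N^2$ possible values, while using only $O(N)$ periods or clients per literal. Two separate setups or facilities will choose the two digits of $u$.

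Both constructions have $n=O(mN)$ for fixed $q$ and $L$. They use the profile of Lemma 3.1 with $\Omega=10R$ and $\gamma=1/(1000n^2R^2)$. They also use the following fact. If the largest number in a list of offsets is $u$, and it occurs at least twice, then

$$t+\sum_\omega(\omega-t)^+\ \ge\ u+|u-t|,\qquad\text{with equality at }t=u. \tag{4}$$

*Lot sizing.* Create one menu per clause and one option per literal. The option of a literal in band $j$, with true set $A\times A'$, is as follows.

- Its scalable list has two copies of $Z_j+\varepsilon_j(iN-R)$ for each $i=0,\dots,N-1$, in this order.
- For each $x'\in A'$, it has the multiplier $1+\varepsilon_j(R+x')/Z_j$, at cost $\sigma(N-x')$.
- For each $x\in A$, it has the cut $2(x+1)$, at cost $\sigma(N-1-x)N$.
- For each band other than $j$, its fixed list has one number of offset $R$ and $2N-1$ numbers of offset $0$.

Every pick emits exactly $2N$ numbers in each band. Apply Lemma 3.2 with $\eta=1/2$, and Lemma 3.1 with $n_j=2Nm$ and $k_j=m$.

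Consider a pick with digits $x$ and $x'$. We say that it *reports* $u=xN+x'$ in band $j$. Its cost is $\sigma(R-u)$.

The scalable numbers with $i\le x$ receive offset $iN+x'$, up to an error of at most $2\gamma R^2$. The others keep their negative offsets. The errors change $\sum_jT_{k_j}$ by at most $2\gamma R^2n\le1/500$, so we remove them. The largest offset of the pick in band $j$ is then $u$, and it occurs twice.

Let $V$ be the cost of the selection divided by $\sigma$, plus $\sum_jT_m(\boldsymbol\omega^j)$. It is an integer, and the cost of the plan is within $\sigma/10$ of a constant plus $\sigma V$.

Write each $T_m$ by (2) with a threshold $t_j$, and give one term $t_j$ to each clause. By (4), a clause contributes at least $R+|u-t_j|$ in the band of its literal, including its cost. Equality holds if $t_j=u$. In each other band it contributes at least $R$, with equality if $0\le t_j\le R$.

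Hence $V\ge mLR$, with equality exactly when the reports within each band agree. Agreeing reports define an assignment that makes every picked literal true. Conversely, a satisfying assignment provides agreeing reports. The optimum of RLS therefore decides the formula.

*The line.* Put $S=4R$ and $D_j=Z_j/\varepsilon_j\ge1/\gamma$. Create a *tester* for each occurrence of a literal, in the band of that literal. Add one *reference tester* to each band.

A tester in band $j$ has a center $O$, a *left end* $O-D_j$ and a *right end* $O+D_j$. Near each end it has a group of sites. For $\tau,\tau'\in\{0,1,2\}$ and $x,x'\in\{0,\dots,N-1\}$, these are:

| Group | Position | Opening cost |
|---|---|---|
| left | $O-D_j+\tau S-x'$ | $\sigma\,(\tau S/2+N-x')$ |
| right | $O+D_j+\tau'S+(2x+1)N$ | $\sigma\,((2-\tau')S/2+(N-1-x)N)$ |

We call $\tau$ and $\tau'$ the *states* of the sites, and we delete some sites. In state $1$, only $x'\in A'$ and $x\in A$ are kept. The first tester of a clause has no state $2$, and the last has no state $0$. A reference tester has only state $0$.

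Arrange the testers from left to right, clause by clause, with distance $2D_1$ between each right end and the next left end. There are three kinds of clients.

- A tester in band $j$ has two clients of weight $\varepsilon_j$ at $O+iN$ for each $i=0,\dots,9N$.
- Between consecutive testers of the same clause there is a *link* of weight $\varepsilon_1$. It lies at distance $D_1+S$ to the right of the right end of the first one.
- At each end of each tester there is an *anchor* of weight $1/(20R)$.

Let $P$ be the number of groups. If each group has one open site, the anchors have entries at most $1/2$. The objective is then at most $2\gamma n(L+1)+9\sigma Rn<1/(20R)$. If some group has no open site, its anchor is at distance at least $1/\gamma$ from every open site. Since $\lambda_1\ge\gamma$, the objective is then at least $1/(20R)$. So an optimal solution opens exactly one site in each group.

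In such a solution, the clients at $O+iN$ lie in band $j$, with offset

$$\min\{\,iN-\tau S+x',\ \ \tau'S+(2x+1)N-iN\,\}.$$

This is largest at $iN=(\tau+\tau')S/2+xN$, where it equals

$$u=(\tau'-\tau)S/2+xN+x'.$$

The two opening costs of the tester sum to $\sigma(S+R-u)$. Moreover, $u\in\{0,\dots,R-1\}$ exactly when $\tau=\tau'$.

A link lies in band $1$. Let $(\tau',x)$ describe the open site on its left, and $(\tau,x')$ the open site on its right. Its offset is

$$\min\{\,S-\tau'S-(2x+1)N,\ \ \tau S-S-x'\,\}.$$

This is at least $2R$ if $(\tau',\tau)=(0,2)$, and at most $0$ otherwise.

All offsets have absolute value at most $10R$. Apply Lemma 3.1, with $k_j$ the number of testers in band $j$. Let $V$ be the total opening cost divided by $\sigma$, plus $\sum_jT_{k_j}(\boldsymbol\omega^j)$. Again $V$ is an integer that determines the objective up to $\sigma/10$. For the minimizing thresholds in (2), inequality (4) gives

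$$V\ \ge\ (S+R)\sum_jk_j+\sum_j\ \sum_{\text{testers in band }j}|u-t_j|+\sum_{\text{links}}(\omega-t_1)^+ .$$

Suppose that $V=(S+R)\sum_jk_j$. Then all testers in band $j$ have $u=t_j$. The reference tester forces $t_j\in\{0,\dots,R-1\}$, so the two sites of each tester have the same state. No link has offset above $t_1<R$, so state $0$ is never followed by state $2$ within a clause.

Since a clause cannot start in state $2$ or end in state $0$, it has a tester in state $1$. The literal of that tester is true under the assignment $(t_1,\dots,t_L)$. Hence the formula is satisfiable.

Conversely, take a satisfying assignment and one true literal in each clause. Use state $1$ for that literal, state $0$ before it and state $2$ after it. Let all testers use the digits of the assignment. Then $V=(S+R)\sum_jk_j$.

*Running time.* For fixed $q$ and $L$, both instances have numbers of $O(\log n)$ bits and are built in time $N\nu^{O(1)}$. An algorithm as in the statement would solve $q$-SAT in time

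$$\big(N+N^{2L-\delta}\big)\nu^{O(1)}$$

for every $q$. Since $N^{2L}=O(2^\nu)$, this contradicts SETH. □

For $L=2$, the lot sizing instances belong to the uncertainty range model. To see this, divide the profile by $\lambda_1$ and multiply $\hat{\mathbf d}$ by $\lambda_1$. Proposition 2.1 then applies with

$$\beta=\frac{\gamma}{1+\gamma},\qquad \Theta=(2N+1)m,\qquad \Gamma=m+2Nm\beta\le m+1.$$

The bound $O(\Gamma\Theta n^2)$ stated in [12] would be $n^{3+o(1)}$ on these instances. Under SETH, no algorithm achieves this bound if deviations may exceed nominal demands.

### 5.3. Prescribed profiles

In Theorem 5.2 the reduction chooses the profile. We now let the profile be prescribed for every $n$.

**Theorem 5.3.** *For each $n$, let $\lambda^{(n)}$ be a profile computable in time polynomial in $n$. Let $K(n)$ be the number of its drops at ranks between $\sqrt n$ and $n-\sqrt n$. Consider RLS with $\hat{\mathbf d}\le\tilde{\mathbf d}$, and OML with zero opening costs, both restricted to these profiles.*

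1. *If $K(n)\to\infty$, then under ETH neither problem is polynomially solvable.*
2. *If $K(n)\ge n^c$ for some $c>0$ and all large $n$, then both problems are NP-hard.*

*Proof.* Take a constraint satisfaction problem with $k$ variables over $\{1,\dots,N\}$. Each constraint lists the allowed pairs for two distinct variables, and each variable occurs in exactly $d\ge2$ constraints. We may assume that every list has at least two pairs, repeating a pair if necessary.

Choose $n$ so that $K(n)\ge kd$ and $\sqrt n\ge C_0kdN^2$, where $C_0$ is a sufficiently large absolute constant. Write $\lambda=\lambda^{(n)}$. There will be one plain menu per constraint and one option per allowed pair. For OML let $H$ be as in Lemma 3.3, and for RLS let $H=0$.

*Assigning ranks.* Among the $K(n)$ drops, take every $d$-th one, until $k$ have been taken. Variable $j$ receives the *window* of $d$ consecutive ranks starting at the $j$-th chosen drop $\ell_j$. These windows are disjoint, and $\lambda$ is not constant on any of them. Let $\bar\lambda_j$ be its mean on window $j$.

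Constraint $e=1,\dots,kd/2$ receives the rank $H+e<\sqrt n$. Note that $\lambda_{H+e}\ge\bar\lambda_j>0$ for all $j$.

Put $B_r=(2N+1)(n+1-r)$. If constraint $e$ joins variables $i$ and $j$, its option for the pair $(u,u')$ lists three numbers:

$$B_{\ell_i}+u,\qquad B_{\ell_j}+u',\qquad B_{H+e}+\frac{\bar\lambda_i(N-u)+\bar\lambda_j(N-u')}{\lambda_{H+e}}.$$

The last fraction lies in $[0,2N]$. For every unassigned rank $r>H$ before the end of the last window, add the constant $B_r$. For RLS, these constants form one more menu with a single plain option.

Let $\Delta$ be the smallest drop size divided by $d$. Apply Lemma 3.2 or Lemma 3.3 with $\eta=\Delta/(3n)$.

The last window ends by rank $n-\sqrt n+d$. Beyond the ranks up to that point, the construction needs $O(kdN^2)$ periods or clients. It therefore fits within $n$, and we pad it to exactly $n$ with zero demands or zero-weight clients.

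*The objective.* In every selection, the emitted numbers and the constants occupy their assigned ranks. The entries in $[0,\eta]$ come last and contribute at most $\Delta/3$.

Let $u_{j1}\ge\dots\ge u_{jd}$ be the values that the $d$ constraints on variable $j$ pick for it. Let $\lambda_{j1}\ge\dots\ge\lambda_{jd}$ be the weights of its window. Apart from a constant and the small entries, the objective is

$$\sum_j\sum_{r=1}^d(\lambda_{jr}-\bar\lambda_j)u_{jr}=\frac1d\sum_j\sum_{r<r'}(\lambda_{jr}-\lambda_{jr'})(u_{jr}-u_{jr'}).$$

Every term on the right is nonnegative. The sum is zero if all picks agree. Otherwise, for some $j$, the term with $r=1$ and $r'=d$ makes it at least $\Delta$. The optimum thus decides the constraint problem.

For the first statement, encode $k$-Clique on $N$ vertices, with $d=k-1$. For fixed $k$ we can take $n=O(N^4)$. A polynomial algorithm would then solve $k$-Clique for every fixed $k$ in time $O(N^{c'})$, with $c'$ independent of $k$. This contradicts ETH [5].

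For the second statement, encode 3-colouring of 4-regular graphs, which is NP-complete [7]. Here $N=3$ and $d=4$, and $n$ can be taken polynomial in $k$. □

In particular, both problems are NP-hard for every efficiently computable sequence of strictly decreasing profiles. Examples are the Gini profile and the harmonic profile $\lambda_i=1/i$.

A *distortion* is a concave nondecreasing function $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$. It defines the profiles $\lambda_i=\Lambda(i/n)-\Lambda((i-1)/n)$.

**Corollary 5.4.** *Assume ETH. Let $\Lambda$ be a distortion whose values $\Lambda(i/n)$ are rational and computable in time polynomial in $n$. Then RLS and OML with the profiles of $\Lambda$ are polynomially solvable if and only if $\Lambda$ is piecewise linear on $(0,1]$ with finitely many pieces.*

*Proof.* With finitely many pieces the number of levels is bounded, and Proposition 4.1 applies.

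Otherwise, infinitely many points $z\in(0,1)$ have no neighborhood on which $\Lambda$ is affine. By continuity, any fixed neighborhood of such a point contains $\ell/n$ for some drop $\ell$, once $n$ is large. Hence $K(n)\to\infty$, and Theorem 5.3 applies. □

## 6. Conclusion

The uncertainty range model is tractable because it has a bounded number of levels. Under SETH, each additional level multiplies the worst-case running time by $n^2$, up to an additive constant in the total exponent. Under ETH, no efficiently computable distortion with infinitely many slopes gives a polynomial problem. The convex ordered median problem is strongly NP-hard already for unit-weight points on a line.

These bounds concern exact optimization, and they do not rule out approximation schemes based on guessing thresholds [4, 6].

Two questions remain. The first is the additive gap between the exponent $2L$ of Theorem 5.2 and the exponents $2L+2$ and $2L+3$ of Proposition 4.1. The second is whether the coefficient $2$ persists on more restricted instances. Its proof uses rapidly decreasing rank weights, together with deviations larger than nominal demand or with opening costs. Theorem 5.3 needs none of these, but it does not give the sharp exponent.
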